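# Estimating Collision Probabilities with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that $\alpha$ independent draws from a distribution coincide determines its Rényi entropy and underlies many distribution tests. We ask how many samples are needed to estimate this probability when the samples arrive in a stream and only $m$ bits can be kept. For $k$ symbols and relative error $\epsilon$, we give an estimator that uses, up to a logarithmic factor,
$$
\frac{k^{1-1/\alpha}}{\epsilon^2}+\frac{k}{m\epsilon^2}+\frac{k^{2-2/\alpha}}{m\,\epsilon^{4/\alpha}}
$$
samples, and we prove a lower bound for each term. For $\alpha=2$, this determines the trade-off up to a logarithmic factor, from a constant number of words of memory upward. For $\alpha\ge3$, the bounds match up to logarithmic factors when $\epsilon\le k^{-1/2}$ and when $m\le\mathrm{poly}(\epsilon)\,k^{1-1/\alpha}$. The remaining range is open. Our main result is that the exponent $4/\alpha$ is necessary, where earlier lower bounds give $2/\alpha$. The proof simulates an arbitrary streaming estimator by a two-party protocol that reveals little information.

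## 1 Introduction

A learner that stores its data can estimate a collision probability by counting repetitions. A learner that discards its data faces another difficulty: by the time a symbol returns, its previous occurrence may have been forgotten. Additional samples can compensate for this loss. Crouch, McGregor, Valiant, and Woodruff [1] asked for the rate at which samples and memory can be exchanged.

Much of the subsequent progress concerns detection. A single unusually frequent symbol, called a *needle*, is planted in a uniform stream, and the algorithm must notice it. This problem is now well understood [2, 3], and it explains the trade-off at constant accuracy.

Accurate estimation asks for more. Suppose that there are $\epsilon^{-2}$ needles, which together contribute a constant fraction of the collision probability. An algorithm can find a few of them cheaply and measure their frequencies precisely. These measurements do not determine the contribution of the others. It is natural to expect that a constant fraction of the needles must be found, but an arbitrary algorithm might aggregate their contributions without identifying them.

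We show that, when the needles are sufficiently rare relative to the memory, such aggregation saves only logarithmic factors. We also give an estimator that attains the resulting rate. It separates the cost of discovering symbols from the cost of measuring them, and measures different symbols at different resolutions.

## 2 The streaming framework

Fix an integer $\alpha\ge2$. For a distribution $p$ on $[k]$, write
$$
F_\alpha(p)=\sum_x p_x^\alpha\ \ge\ k^{1-\alpha}.
$$
Relative error $\epsilon$ in $F_\alpha$ corresponds to additive error $\Theta(\epsilon)$ in the Rényi entropy of order $\alpha$.

An estimator reads $n$ independent samples from $p$ in one pass and keeps one of $2^m$ states between samples. Its transitions may be randomized and may depend on the sample index. Its output $\widehat F$ is determined by the final state. Our lower bounds also allow free access to a random string.

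**Definition 1 (Sample complexity).** Let $n^*(k,\epsilon,m)$ be the least $n$ for which some estimator satisfies
$$
\mathbb P\bigl(|\widehat F-F_\alpha(p)|\le\epsilon F_\alpha(p)\bigr)\ge2/3\qquad\text{for every }p.
$$

Throughout, $k\ge2$, $\epsilon\le\epsilon_0$, and $m\ge C\log(k/\epsilon)$. The constants $\epsilon_0$ and $C$, and those hidden by $\lesssim$, depend only on $\alpha$. A *word* consists of $\Theta(\log(k/\epsilon))$ bits.

## 3 Estimating Collision Probabilities

### 3.1 Equal allocation

A *round* consists of a Poisson number of samples with mean $t$. The counts in a round are independent Poisson variables with means $\lambda_x=tp_x$. Multiplying the counts of $x$ from $\alpha$ rounds gives an unbiased estimate of $\lambda_x^\alpha$, with variance of order $\lambda_x^\alpha+\lambda_x^{2\alpha-1}$.

The second term is the obstacle. One frequent symbol can force $t$ to be of order $k^{1-1/\alpha}/\epsilon^2$. Every symbol is then watched for that long, although most need much less attention.

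### 3.2 An unbiased estimator with unequal allocation

For each symbol $x$, first obtain a pilot count $N$ from one round. If $N=0$, set $Z_x=0$. Otherwise, watch $x$ for $\alpha$ groups of $N^{\alpha-1}$ further rounds. Let $Y_1,\ldots,Y_\alpha$ be its average counts in these groups, and set
$$
Z_x=Y_1\cdots Y_\alpha+\mathbf 1[N=1]\,Y_1\cdots Y_{\alpha-1}.\tag{1}
$$
The second term exactly compensates for the chance that the pilot misses $x$. The longer follow-up of frequent symbols reduces the variance to $O(\lambda_x^\alpha)$.

**Theorem 1 (Upper bound).**
$$
n^*(k,\epsilon,m)\lesssim\frac{k^{1-1/\alpha}}{\epsilon^2}+\frac{\log(k/\epsilon)}m\left(\frac k{\epsilon^2}+\frac{k^{2-2/\alpha}}{\epsilon^{4/\alpha}}\right).
$$

Appendix A explains how to schedule the measurements and choose $t$. The three terms account for the longest follow-up, the total follow-up of frequent symbols, and the discovery of symbols.

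## 4 Lower Bounds

### 4.1 Many light symbols

The first term is necessary even with unlimited memory [4]. The second is necessary when all nonzero probabilities are comparable to $1/k$.

**Theorem 2 (Dense lower bound).**
$$
n^*(k,\epsilon,m)\gtrsim\frac{k^{1-1/\alpha}}{\epsilon^2}+\frac k{m\epsilon^2}.
$$

The proof in Appendix B pairs the symbols and biases each pair in a random direction. Each block of about $k$ samples then gives the estimator only $O(m)$ Fisher information about the common size of the bias.

### 4.2 A few heavy symbols

**Theorem 3 (Sparse lower bound).** There is $c=c(\alpha)>0$ such that, whenever $m\le c\,\epsilon^{180}k^{1-1/\alpha}$,
$$
n^*(k,\epsilon,m)\gtrsim\frac{k^{2-2/\alpha}}{m\,\epsilon^{4/\alpha}\log k}.
$$

We have not optimized the exponent $180$.

The instance has about $\epsilon^{-2}$ needles. The frequency of needle $i$ is proportional to $X_i+Y_i$, where Alice holds the bit $X_i$ and Bob holds the bit $Y_i$. Estimating $F_\alpha$ reveals the correlation between their inputs, a task known to require much information. However, generating the stream sample by sample would disclose both inputs.

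The parties instead generate the estimator's state once per block, where a block contains a constant expected number of occurrences of each needle. Appendix C shows that the effect of one needle on this state consists of a linear part and a remainder of small total mass. It also shows that the effects of different needles nearly add. A randomly chosen party can produce the linear parts, and each remainder can be produced by occasionally revealing one pair of bits. Appendix D proves that this simulation is accurate and reveals too little information to estimate the correlation.

### 4.3 Where the bounds match

The ratio of the third term to the second is $(k\epsilon^2)^{1-2/\alpha}$. The three theorems therefore give the following.

**Corollary 1.** The sample complexity equals
$$
\frac{k^{1-1/\alpha}}{\epsilon^2}+\frac{k}{m\epsilon^2}+\frac{k^{2-2/\alpha}}{m\,\epsilon^{4/\alpha}}
$$
within a factor $O(\log(k/\epsilon))$ in either direction, provided that $\alpha=2$, or $\epsilon\le k^{-1/2}$, or $m\le c\,\epsilon^{180}k^{1-1/\alpha}$.

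## 5 Related Work

**Collision probabilities and testing.** Acharya, Orlitsky, Suresh, and Tyagi [4] treat unlimited memory. Crouch et al. [1] obtain a sample–memory product $\widetilde O(k)$ for $F_2$ at constant accuracy, with nonmatching lower bounds. The uniformity-testing bounds of Diakonikolas, Gouleakis, Kane, and Rao [5] imply $\Omega(k/(m\epsilon))$ samples for $F_2$. They also imply $\Omega(k\log k/(m\epsilon^2))$ in a range that requires $m\ge k^{0.34}$. Theorem 2 gives the quadratic dependence on $1/\epsilon$ down to a constant number of words.

**The needle problem.** Lovett and Zhang [2] show that detecting a needle of probability $q$ requires $nm=\widetilde\Omega(q^{-2})$. Braverman et al. [3] remove the logarithmic loss. Taking $q^\alpha\asymp\epsilon k^{1-\alpha}$ gives $k^{2-2/\alpha}/(m\epsilon^{2/\alpha})$, and Theorem 3 doubles this exponent of $1/\epsilon$. Placing the occurrences of a needle in separate time intervals, as we do in Appendix C, is an idea from this line of work.

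**Frequency moments.** Woodruff and Zhang [6] obtain the factor $\epsilon^{-4/\alpha}$ for adversarially ordered streams by composing a Gap-Hamming problem with set disjointness. Woodruff and Zhou [7] attain this factor for the empirical moments of random-order streams. Our instance uses the same compositional idea. The additional difficulty is that every part of an i.i.d. stream must depend on both inputs. We use the correlation lower bound of Hadar, Liu, Polyanskiy, and Shayevitz [8].

**Shannon entropy.** Constant-space estimators were developed in [9, 10], and the sample–memory trade-off was recently determined in [11]. Theorem 2 is a counterpart of the $k/\epsilon^2$ barrier studied there. For $\alpha\ge3$, the third term is a different obstruction: it can force superlinearly many samples at constant accuracy.

## 6 Discussion and Open Problems

**The remaining range.** For $\alpha\ge3$, we do not prove that the third term is necessary outside the ranges of Corollary 1. Our simulation needs interactions between needles to be negligible over the entire stream. We conjecture that Theorem 1 is optimal up to logarithmic factors for all parameters.

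**Bits and words.** The estimator stores full symbol names, while the lower bounds count bits. The exact logarithmic factors remain open, including for $\alpha=2$.

## Appendix A. Analysis of the Estimator

**Lemma 1.** The variable in Equation (1) satisfies $\mathbb EZ_x=\lambda_x^\alpha$ and $\operatorname{Var}Z_x\lesssim\lambda_x^\alpha$.

*Proof.* Write $\lambda=\lambda_x$. The mean is $(1-e^{-\lambda})\lambda^\alpha+\lambda e^{-\lambda}\lambda^{\alpha-1}=\lambda^\alpha$.

Given $N\ge1$, each $Y_j$ has second moment $\lambda^2+\lambda N^{1-\alpha}$. The first term of (1) therefore has variance at most a constant times
$$
\lambda^{2\alpha}e^{-\lambda}+\lambda^\alpha+\lambda^{2\alpha-1}\,\mathbb E\bigl[N^{1-\alpha}\mathbf 1[N\ge1]\bigr].
$$
The last expectation is $\lesssim\mathbb E[1/((N+1)\cdots(N+\alpha-1))]\le\lambda^{1-\alpha}$. The second term of (1) has second moment $\lambda e^{-\lambda}(\lambda^2+\lambda)^{\alpha-1}\lesssim\lambda^\alpha$. ∎

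*Proof of Theorem 1.* Use $s\asymp m/\log(k/\epsilon)$ slots, each able to follow one symbol.

*Scheduling.* Keep a pointer into $[k]$, initially zero. In a round with $f\ge1$ free slots, use them to count the $f$ smallest distinct symbols that appear above the pointer. A smaller arrival evicts the largest of these candidates, and the surviving counts are exact. Advance the pointer to the largest survivor, or to $k$ if fewer than $f$ symbols appeared. The survivors begin their follow-up in the next round.

If the counts are read in increasing order of symbol, the new pointer is a stopping time. Unread counts are discarded. Hence the $Z_x$ are independent and have the prescribed laws. Their sum $Z$ has mean $M_t=t^\alpha F_\alpha$ and variance $O(M_t)$.

Until the pointer reaches $k$, all slots are occupied at the end of every round. The number of rounds is therefore
$$
O\Bigl(1+\max_xN_x^{\alpha-1}+s^{-1}\sum_xN_x^{\alpha-1}\Bigr).
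$$
We have $\mathbb E\sum_xN_x^{\alpha-1}\lesssim t+t^{\alpha-1}F_{\alpha-1}$. Also, $\max_xN_x^\alpha\lesssim1+\sum_xN_x(N_x-1)\cdots(N_x-\alpha+1)$, and the right side has mean $1+M_t$. Chebyshev's sum inequality gives $F_{\alpha-1}\le kF_\alpha$. By Wald's identity, the expected number of samples is
$$
\lesssim t(1+M_t)^{1-1/\alpha}+\frac{t^2+kM_t}s.\tag{2}
$$

*Choosing $t$.* Put $\Theta=K/\epsilon^2$ for a large constant $K$. Try $t=1,2,4,\ldots$, stop when $Z\ge\Theta$, and return $Z/t^\alpha$.

By Chebyshev's inequality and geometric summation, the probability of stopping while $M_t<\Theta/2$ is $O(1/\Theta)$. Similarly, the probability that some level with $M_t\ge\Theta/2$ has relative error above $\epsilon/2$ is $O(1/K)$. Outside these events, the answer is accurate and we stop by the first level with $M_t\ge2\Theta$. At that level,
$$
M_t\lesssim\epsilon^{-2},\qquad t\lesssim k^{1-1/\alpha}\epsilon^{-2/\alpha}.
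$$
Sum (2) up to this level, and abort after a large constant times the resulting bound. Markov's inequality gives the stated deterministic budget. All stored integers are now polynomial in $k/\epsilon$. Rounding each $Z_x$ to a multiple of $1/k$ changes $Z$ by at most one, which is negligible. ∎

## Appendix B. Proof of the Dense Lower Bound

**Conventions for both lower bounds.** Fix the estimator's random string, since our bounds on distinguishing advantage are preserved by averaging over it. We may assume $n\le(k/\epsilon)^2$. Add a sample counter to the state and freeze the estimator after $n$ samples. It then has at most $e^b$ states, where $b=3m$, and can be run on independent Poisson arrivals of the symbols.

We use two standard facts about a Poisson process $\eta$ with intensity $\lambda$ [12]. The first is the Mecke formula
$$
\mathbb E\sum_{z\in\eta}g(z,\eta)=\int\mathbb Eg(z,\eta+\delta_z)\,\lambda(dz),
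$$
together with its version for pairs of points. The second concerns square-integrable functions $F,G$ of the process. If $D_{t,x}$ denotes the change caused by adding symbol $x$ at time $t$, and $\mathcal F_t$ is the past, then
$$
\operatorname{Cov}(F,G)=\sum_x\lambda_x\int\mathbb E\bigl[\mathbb E[D_{t,x}F\mid\mathcal F_t]\ \mathbb E[D_{t,x}G\mid\mathcal F_t]\bigr]dt.\tag{3}
$$

We also use the level-one inequality. If $V_i$ are independent and centered, $|V_i|\le B$, and $W$ takes at most $e^b$ values, then
$$
\mathbb E\,\|\mathbb E[V\mid W]\|^2\le2B^2b.\tag{4}
$$
Indeed, for $v=\mathbb E[V\mid W=w]$, Jensen's inequality and Hoeffding's lemma give $e^{\|v\|^2/B^2}\le e^{\|v\|^2/(2B^2)}/\mathbb P(W=w)$. Take logarithms and average.

*Proof of Theorem 2.* For the first term, mix the uniform distribution with a point mass of weight $q=k^{1/\alpha-1}/2$. The moment is convex in the weight, and at weight $q$ it is at least $(1+4^{-\alpha})k^{1-\alpha}$. Increasing the weight by a factor $1+O(\epsilon)$ thus increases the moment by a factor $1+3\epsilon$. The relative entropy per sample is $O(q\epsilon^2)$, which proves the first term.

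For the second, let $d=\lfloor k/2\rfloor$ and draw $z\in\{\pm1\}^d$ uniformly. Symbol $(i,\sigma)$, where $\sigma=\pm1$, arrives at rate $(1+\beta\sigma z_i)/2$. For $\beta\in[1/4,1/2]$, the moment is proportional to $(1+\beta)^\alpha+(1-\beta)^\alpha$. Thus an estimator run until time $T=2n/d$ distinguishes two values of $\beta$ that differ by $O(\epsilon)$. It suffices to prove, for every Boolean function $f$ of the final state, that
$$
|\partial_\beta\mathbb Ef|\lesssim\sqrt{bT}.\tag{5}
$$

Divide time into $\lceil T\rceil$ blocks of length $\tau\le1$. Consider one block, with initial and final states $W,W'$. Its score is $S=\sum u(\sigma z_i)$, summed over its arrivals, where $u(y)=y/(1+\beta y)$. Let $S'$ be $e^\tau$ times the same sum restricted to pairs $i$ with exactly one arrival.

*The term $G=S-S'$.* Condition on $z$ and $W$. The variable $G$ is centered. Each $D_{t,(i,\sigma)}G$ is centered, is bounded by $8$, and depends only on pair $i$.

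Apply (3) with $F=\mathbb E[G\mid W']$. The factor $\mathbb E[D_{t,x}F\mid\mathcal F_t]$ depends only on the current state $W_t$, so the other factor can be replaced by $\mathbb E[D_{t,x}G\mid W_t]$. Cauchy–Schwarz and (4), applied to each sign separately, give
$$
\mathbb EF^2\le\sum_x\lambda_x\int_0^\tau\mathbb E\bigl(\mathbb E[D_{t,x}G\mid W_t]\bigr)^2dt\lesssim b\tau.\tag{6}
$$

*The term $S'$.* Generate each sign by copying $z_i$ with probability $\beta$ and otherwise drawing a fresh sign. Let $I$ contain the pairs whose only arrival has a fresh sign. Then $S'$ is the conditional expectation of $e^\tau\langle z_I,\sigma_I\rangle/(1-\beta)$ given $z$, $W$, and the arrivals.

If $T\le1$, there is one block and $z_I$ is uniform given $I$ and all arrivals. Hence $\mathbb E[fS']=0$, and (6) proves (5).

In general, condition on the arrival times, pair indices, copying decisions, and all signs and coordinates of $z$ outside $I$. Then $z_I$ is uniform, and $\sigma_I$ is uniform and independent of $(z,W)$. For each possible initial state $w$, let $v_w$ be the conditional mean of $\sigma_I$ given the state reached from $w$. Put $A_w=\mathbb Ev_wv_w^\top$. Its eigenvalues lie in $[0,1]$, and its trace is at most $2b$ by (4). Comparison with a Gaussian vector gives
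$$
\mathbb E\exp(z_I^\top A_wz_I/4)\le\det(\mathrm{Id}-A_w/2)^{-1/2}\le e^b.
$$
It follows that $\mathbb E\max_wz_I^\top A_wz_I\le8b$. By Jensen's inequality, $\mathbb E(\mathbb E[S'\mid z,W,W'])^2\lesssim b$.

Finally, the variables $\mathbb E[S\mid z,W,W']$ for successive blocks are martingale differences, each with second moment $O(b)$. By the Markov property, $\partial_\beta\mathbb Ef$ is the expectation of $f$ times their sum. This proves (5). ∎

## Appendix C. The Effect of Needles on One Block

A block is the time interval $[0,1)$. *Background* arrivals have total rate $\ell$ and uniform labels in $[k]$. A *machine* has a fixed initial state and at most $e^b$ states. Its transition over an interval depends on its current state, the background in that interval, and independent randomness belonging to that interval. An estimator that also receives independent Poisson arrivals, or arrivals at fixed times, is a machine.

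Assume that $\mu=b/\ell$ is below a small universal constant, and put $\tilde\mu=\mu\ln(1/\mu)$. The labels $x,y$ are independent and uniform. Write $P$ for the law of the final state, $u^\pm$ for positive and negative parts, and $\psi(u)=\min\{|u|,u^2\}$.

**Cells.** Let $C$ be a dyadic cell of length $1/G$, with transition probabilities $K_C(s,s')$. Inserting $x$ at a uniform time in $C$ multiplies $K_C(s,s')$ by a factor $1+a_C(x)$. Put $I_C=\ln(1/K_C(s,s'))$. We regard $a_C(x)$ and $I_C$ as random variables on the trajectory without insertions.

Given the past, $a_C(x)\ge-1$ has mean zero, and $\mathbb P(I_C>b+u)\le e^{-u}$. In particular, $I_C$ has conditional second moment $O(b^2)$.

**Lemma 2 (One insertion).** On every trajectory, $\mathbb E_x\psi(a_C(x))\le3GI_C/\ell$.

*Proof.* Fix $s,s'$. The background counts $N_x$ in $C$ are independent Poisson variables with mean $\lambda=\ell/(Gk)$. By the Mecke formula, $\mathbb E[N_x\mid s,s']=\lambda L_x$, where $L_x=1+a_C(x)$. Jensen's inequality applied to $\prod_xL_x^{N_x}$ gives
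$$
\lambda\sum_xL_x\ln L_x\le I_C+\lambda\sum_x(L_x-1).
$$
Now use $L\ln L-L+1\ge\psi(L-1)/3$. ∎

**Separating insertions.** Consider a Poisson set of $N$ insertion times, of total rate at most one. Let $G$ be the least power of two for which they lie in distinct cells. Given $G$ and the occupied cells, the times are independent and uniform within their cells. The likelihood ratio of the states at the cell boundaries is then $\prod_j(1+a_j)$, with one factor for each insertion. A union bound over pairs gives, for every constant $B$ and power of two $g$,
$$
\mathbb E\bigl[B^N\mathbf 1[G>g]\bigr]=O_B(1/g).\tag{7}
$$

Let $P^{x,\theta}$ denote the final law when $x$ is inserted at rate $\theta\in\{0,1/32,1/16\}$.

**Lemma 3 (One needle).** We can write
$$
P^{x,\theta}=(1+\theta a_x+e_{x,\theta})P,
$$
where $a_x$ and $e_{x,\theta}$ have $P$-mean zero, $|a_x|\le2$, and $e_{x,\theta}^-\le3/16$. Moreover, $h_x=a_x^2+\max_\theta e_{x,\theta}^-$ satisfies
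$$
\|\mathbb E_xh_x\|_{L^2(P)}\lesssim\tilde\mu.
$$

*Proof.* Let $R(\tau)$ be the likelihood ratio of the final state for a set $\tau$ of insertion times, and let $A_x=a_{[0,1)}(x)$. Then $P^{x,\theta}/P=1+\theta A_x+\Xi$, where
$$
\Xi=\mathbb E_\tau\Bigl[R(\tau)-1-\sum_{t\in\tau}(R(t)-1)\Bigr].
$$

For numbers $a_j\ge-1$, replacing each $a_j$ in the product by $\bar a_j=\min\{a_j,1\}$ and expanding shows that
$$
\prod_j(1+a_j)-1-\sum_ja_j\ge-(2^N+1)\sum_j\psi(a_j).
$$
Condition this inequality on the final state. By Lemma 2 and Minkowski's inequality, configurations with $G\le1/\mu$ contribute at most
$$
O\bigl(\mu\,\mathbb E[N2^NG\,\mathbf 1[G\le1/\mu]]\bigr)=O(\tilde\mu)
$$
to $\|\mathbb E_x\Xi^-\|_{L^2(P)}$.

For the other configurations, the bracket defining $\Xi$ is at least $-\sum_{t\in\tau}R(t)$. By the Mecke formula and a union bound over pairs, they contribute $O(\mu)(1+A_x)$ to $\Xi^-$. Lemma 2 with $G=1$ now gives $\|\mathbb E_x\Xi^-\|_{L^2(P)}\lesssim\tilde\mu$.

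Let $a_x$ be $\min\{A_x,1\}$ minus its $P$-mean, and let $e_{x,\theta}=\theta(A_x-a_x)+\Xi$. Then $|a_x|\le2$ and
$$
a_x^2\le2\psi(A_x)+2\mathbb E_P\psi(A_x),\qquad A_x-a_x\ge-\mathbb E_P\psi(A_x).
$$
Lemma 2 gives the bound on $h_x$. Finally, $P^{x,\theta}\ge e^{-\theta}P$ implies $e_{x,\theta}\ge-3\theta$. ∎

Fix a power of two $G_0\asymp\mu^{-4/5}$, and call the cells of length $1/G_0$ *fine*.

**Lemma 4 (Closeness in total variation).** Insert $x$ and $y$ at rates at most $1/16$. Optionally insert one extra item in a uniformly chosen fine cell: an $x$, a $y$, or both, at independent uniform times. The resulting law $P'$ satisfies $\mathbb E_{x,y}\|P'-P\|_1\lesssim\mu^{1/3}$.

*Proof.* Use coarse dyadic cells of length $1/G_1$, where $G_1\asymp\mu^{-1/3}$. Except with probability $O(1/G_1)$, all items occupy different coarse cells. Given these cells, the $L^1$ distance is at most
$$
2\,\mathbb E\Bigl(1-\prod_j(1+a_j)\Bigr)^+\le2\sum_j\mathbb Ea_j^-,
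$$
with one factor per item. For a single insertion, Lemma 2 bounds the label average of $\mathbb Ea_j^-$ by $O(\sqrt{G_1\mu})$. It remains to prove the same bound for the extra pair.

Fix the state at the start of its coarse cell. This cell has mean background count $\lambda=\ell/G_1$, and each of its fine cells has mean count $\lambda_0=\ell/G_0\gtrsim\mu^{-1/5}$. After averaging over $x,y$, the likelihood ratio of the arrivals is the average of $N_c(N_c-1)/\lambda_0^2$ over the fine cells $c$. Its variance is at most $6/\lambda$. Thus the label-averaged transition law changes by $O(\lambda^{-1/2})$.

Next condition on all arrival times, without marking the inserted pair. Except with probability $O(\mu)$, all $N_c$ lie in $[\lambda_0/2,2\lambda_0]$. The labels are independent and uniform, and the inserted pair is uniform among ordered pairs sharing a fine cell. Each point belongs to it with probability $O(1/\lambda)$. Shearer's inequality bounds the information between the next state and $(x,y)$ by $O(b/\lambda)$. Pinsker's inequality finishes the proof. ∎

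**Lemma 5 (Two needles).** Insert $x$ and $y$ at rates at most $1/16$, and let $\nu=P^{xy}-P^x-P^y+P$, where superscripts list the inserted needles. Then
$$
\mathbb E_{x,y}\,\mathbb E_P\,\psi(\nu/P)\lesssim\mu^{11/10}.
$$

*Proof.* Since $\psi(u+v)\le4u^2+2|v|$, we may bound some contributions in squared $L^2$ norm and the rest in $L^1$.

*Configurations with $G\le G_0$.* Fix the occupied cells and their types. Let $B_x=\prod(1+a_j)-1$ over the cells containing $x$, and define $B_y$ likewise. The contribution to $\nu/P$ is the conditional expectation of $B_xB_y$ given the final state.

Define $\bar B_x$ using $\bar a_j$ in place of $a_j$, and put $U_x=B_x-\bar B_x$. With the cells of $x$ ordered by time, telescoping gives
$$
|\bar B_x|\le2^N\sum_j\sqrt{\psi(a_j)},\qquad 0\le U_x\le2^N\sum_j\psi(a_j)\prod_{l>j}(1+a_l).
$$
Average over the two labels on each trajectory. Lemma 2 gives $\|\bar B_x\bar B_y\|_2\le O(1)^NG\mu$.

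For a term of $U_x|\bar B_y|$, first average over $y$ using Lemma 2. Integrate out the cells after the factor $\psi(a_j)$ in reverse time order, using that each $1+a_l$ has conditional mean one. Then average over $x$. This gives $\mathbb E[U_x|\bar B_y|]\le O(1)^N(G\mu)^{3/2}$, and the symmetric bound follows in the same way.

For a term of $U_xU_y$, integrate backward to the later $\psi$ factor and average over its label. Repeat for the earlier factor. This gives $O(1)^N(G\mu)^2$.

By (7), these configurations contribute $O(\tilde\mu)$ in $L^2$ and $O(\mu^{3/2}G_0^{1/2})=O(\mu^{11/10})$ in $L^1$.

*Configurations with $G>G_0$.* Let $Z$ count pairs of insertions sharing a fine cell. Replacing the weight $\mathbf 1[Z\ge1]$ by $Z$ costs at most $4\,\mathbb EZ(Z-1)\lesssim G_0^{-2}$ in $L^1$. By the Mecke formula for pairs, what remains is a combination, with weights $O(1/G_0)$, of mixed differences with an extra pair in a uniform fine cell.

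If the pair is $xy$, apply Lemma 4 to each of the three laws with insertions. If it is $xx$, fix $x$ and all its insertion times. The mixed difference is then the difference between the effects of $y$ on two machines, and Lemma 4 applies to both. The case $yy$ is symmetric. The total is $O(G_0^{-2}+\mu^{1/3}/G_0)=O(\mu^{11/10})$. ∎

## Appendix D. Proof of the Sparse Lower Bound

We use the following result of [8], which combines their divergence bound with their symmetric strong data-processing inequality. Let $(X_i,Y_i)$ be independent pairs of uniform bits with correlation $\rho$. For any finite randomized protocol between a holder of $X$ and a holder of $Y$, the transcript $\Pi$ satisfies
$$
D_{\mathrm{KL}}\bigl(\mathrm{Law}_\rho(\Pi)\,\|\,\mathrm{Law}_0(\Pi)\bigr)\le\rho^2I_\rho(\Pi;X,Y).\tag{8}
$$

**The instance.** Put $r=\lceil\epsilon^{-2}\rceil$ and $\ell=(rk^{\alpha-1})^{1/\alpha}$. Draw independent uniform labels $\xi_1,\ldots,\xi_r$. In addition to the background, needle $i$ emits $\xi_i$ at rate $\theta_i=(X_i+Y_i)/32$, where $X_i,Y_i\in\{0,1\}$. The hypothesis of Theorem 3 gives $\mu\lesssim c\,r^{-90}$.

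The labels are distinct except with probability $r^2/k$. When they are,
$$
F_\alpha=\frac{r+\sum_ig(\theta_i)}{(\ell+\sum_i\theta_i)^\alpha},\qquad g(\theta)=(\ell/k+\theta)^\alpha-(\ell/k)^\alpha.
$$
Changing the correlation from $0$ to $\rho$ increases $\mathbb Eg(\theta_i)$ by
$$
\tfrac\rho4\bigl(g(0)-2g(1/32)+g(1/16)\bigr)\gtrsim\rho.
$$
Since $\ell\le k$, the numerator is $\Theta(r)$ and has standard deviation $O(\sqrt r)$. The denominator varies by a factor $1+O(r/\ell)=1+O(\epsilon)$. Take $\rho=C_1\epsilon$ for a large constant $C_1$. Thresholding a successful estimator then distinguishes the two correlations with advantage at least $0.3$.

We run it for $T=\lfloor\delta/\tilde\mu\rfloor$ blocks, where $\delta<1$ is a small constant chosen below.

**The protocol.** The labels are public. Alice and Bob maintain the estimator's state and a set $U$ of hidden needles, initially $[r]$. The bits of the other needles are public.

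In each block, let $P$ be the law of the next state when the needles outside $U$ are present and those in $U$ are absent. Apply Lemma 3 to this machine, and abbreviate $a_i=a_{\xi_i}$, $e_i=e_{\xi_i,\theta_i}$, and $h_i=h_{\xi_i}$. The functions $a_i$ and $h_i$ are public. Sums over needles range over $U$.

1. A fair coin selects a speaker, whose bits we call $V_i$. Put $c_i=V_ia_i/16$. The speaker announces a state $w$ drawn from the law $P_V$ proportional to $P\cdot\operatorname{clip}_{[1/2,3/2]}(1+\sum_ic_i)$.
2. Independently for each $i\in U$, with probability $q_i=\min\{1,C_0(h_i(w)+\mathbb E_Ph_i)\}$, the parties reveal $X_i,Y_i$ and remove $i$ from $U$. Here $C_0$ is a large constant.
3. Each newly revealed needle independently *fires* with probability $f_i(w)/q_i$, where $f_i=e_i^-/(1+c_i)\le q_i$. If any fires, the smallest such $i$ replaces $w$ by a draw proportional to $e_i^+P$.

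Let $Q$ be the law of the resulting state. For $S\subseteq U$, let $P^S$ be the next-state law with the needles of $S$ restored. Thus $P^U$ is the true transition law. For $i<j$ in $U$, put $S_i=\{l\in U:l<i\}$ and
$$
\nu_{ij}=P^{S_i\cup\{i,j\}}-P^{S_i\cup\{i\}}-P^{S_i\cup\{j\}}+P^{S_i},\qquad\Psi_{ij}=\mathbb E_{P^{S_i}}\psi(\nu_{ij}/P^{S_i}).
$$
For $i\ne j$, put $\Gamma_{ij}=\mathbb E_P[h_i\sqrt{h_j}]$.

**Lemma 6 (Accuracy in one block).**
$$
\sum_w\Bigl(\sqrt{P^U(w)}-\sqrt{Q(w)}\Bigr)^2\lesssim r^3\sum_{i<j}\Psi_{ij}+r^6\sum_{i\ne j}\Gamma_{ij}.
$$

*Proof.* Let $\gamma=\sum_{i\ne j}h_i\sqrt{h_j}$. Each quantity $|a_i|/16+e_i^-$ is at most $5/16$ and is $O(\sqrt{h_i})$. If their sum exceeds $1/2$, two of them are at least $3/(16r)$, so $\gamma\gtrsim r^{-3}$. Hence, pointwise,
$$
\sum_i\bigl(|a_i|/16+e_i^-\bigr)\le\tfrac12+O(r^4\gamma).\tag{9}
$$
Clipping and normalization therefore give $\|P_V-(1+\sum_ic_i)P\|_1\lesssim r^4\mathbb E_P\gamma$.

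Needle $i$ moves the mass $P_Vf_i\prod_{j<i}(1-f_j)$. If $P_V$ is replaced by $(1+\sum_jc_j)P$, this mass differs pointwise from $e_i^-P$ by $O(h_i\sum_{j\ne i}\sqrt{h_j})P$. Also, $e_i^-P$ and $e_i^+P$ have equal total mass. Averaging over the speaker turns $c_i$ into $\theta_ia_i$. Consequently,
$$
\|Q-A\|_1\lesssim r^4\mathbb E_P\gamma,\qquad\text{where }A=P+\sum_i(P^{\{i\}}-P).
$$

Telescoping gives $P^U=A+\sum_{i<j}\nu_{ij}$. Define
$$
E=\sum_{i<j}|\nu_{ij}|+|Q-A|+r^4\gamma P,
$$
so that $|P^U-Q|\le E$. By (9), $(1+\sum_ie_i^+)P\lesssim Q+E$. Telescoping within $S_i$ now gives
$$
P^{S_i}\le P+\sum_lP^{\{l\}}+E\lesssim r(Q+E).
$$
The quantity in the lemma is at most $2\sum_wE^2/(Q+E)$. Apply Cauchy–Schwarz to the $O(r^2)$ terms of $E$. Each $\nu_{ij}$ satisfies $\sum_w\nu_{ij}^2/(Q+E)\lesssim r\Psi_{ij}$, and the other two terms contribute at most their total masses. ∎

The bounds in Appendix C concern uniform labels, whereas the estimator's state depends on the actual labels. The next lemma controls this dependence.

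Fix the inputs and a set $J$ of one or two needles. Let $\mathbb P^{-J}$ refer to the protocol with these needles deleted. On transcripts in which $J$ remains hidden, let $\Lambda_t$ be the likelihood ratio of the first $t$ blocks relative to $\mathbb P^{-J}$.

**Lemma 7 (Hidden labels).** For fixed labels, $\Lambda_t^2$ is a supermartingale under $\mathbb P^{-J}$.

Moreover, let $v_t\ge0$ depend on the inputs, the labels, and the transcript before block $t$. Suppose that its average over uniform $\xi_J$ is at most $v$ whenever its other arguments are fixed with $J$ hidden. Then the sum of $v_t$ over blocks that start with $J$ hidden exceeds $KTv$ with probability at most $K^{-1/2}$.

*Proof.* While $J$ is hidden, deleting it changes neither $P$ nor the rules for the other needles. The likelihood ratio for one block is therefore
$$
\frac{P_V(w)}{P_V^{-J}(w)}\prod_{i\in J}(1-q_i).
$$
Clipping is Lipschitz, both normalizing constants lie in $[1/2,3/2]$, and $P_V^{-J}\le3P$. Thus the first factor has second moment $1+O(\sum_{i\in J}\mathbb E_Pa_i^2)$. The second factor is at most $\exp(-C_0\sum_{i\in J}\mathbb E_Ph_i)$. A large $C_0$ proves the first claim.

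Under $\mathbb P^{-J}$, the labels $\xi_J$ are independent of the transcript and the other labels. Markov's inequality bounds the probability of exceeding $KTv$ by $1/K$. Stop just before the block in which this first happens. The stopped likelihood ratio has second moment at most one, so Cauchy–Schwarz proves the second claim. ∎

*Proof of Theorem 3.* We show that the protocol simulates the estimator and reveals little information.

*Accuracy over all blocks.* Over uniform $\xi_i,\xi_j$, Lemma 5 bounds the mean of $\Psi_{ij}$ by $O(\mu^{11/10})$. Lemma 3 and Jensen's inequality bound the mean of $\Gamma_{ij}$ by $O(\tilde\mu^{3/2})$. Apply Lemma 7 to all these quantities with $K=(100r)^4$, and use $T\le1/\tilde\mu$. With probability at least $0.999$, the errors in Lemma 6 sum to at most
$$
\eta=O\bigl(r^9\mu^{1/10}+r^{12}\tilde\mu^{1/2}\bigr).
$$
This is arbitrarily small when $c$ is small.

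Consider an ideal process that draws each next state from $P^U$, and then draws the rest of the block's transcript from the protocol's conditional law given that state. Its states have the true law. Its squared Hellinger distance from the protocol in each block is the quantity in Lemma 6.

Stop both processes before these distances would sum to more than $\eta$. The square root of their likelihood ratio, divided by the product of the conditional Hellinger affinities, is a martingale. The stopped laws thus have affinity at least $1-\eta/2$ and total variation distance at most $\sqrt\eta$. Under either correlation, the simulated and true final states are within $0.001+\sqrt\eta\le0.01$ in total variation.

*Information.* Apply Lemma 7 with $J=\{i\}$ and $v_t=\mathbb E_Ph_i$, for which $Tv\lesssim\delta$. The sum exceeds $\sqrt\delta$ with probability $O(\delta^{1/4})$. Since $P_V\le3P$, the conditional probability of revealing $i$ in block $t$ is $O(v_t)$. Thus $i$ is ever revealed with probability $O(\delta^{1/4})$.

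The mean of $\Lambda_T$ under $\mathbb P^{-J}$ is the probability that $i$ remains hidden, and its second moment is at most one. Therefore
$$
\mathbb E^{-J}(1-\Lambda_T)^2\lesssim\delta^{1/4}.
$$
On average over the labels, the transcript law is within $O(\delta^{1/8})$ in total variation of a law that does not depend on $(X_i,Y_i)$. Each value of this pair has probability at least $1/8$. Its mutual information with the transcript is consequently at most a constant times that distance. Independence of the pairs gives
$$
I(\Pi;X,Y\mid\xi)\le\sum_iI(\Pi;X_i,Y_i\mid X_{-i},Y_{-i},\xi)\lesssim r\delta^{1/8}.
$$

*Conclusion.* Since $\rho^2r\le2C_1^2$, Equation (8) and Pinsker's inequality show that the two transcript laws are within $0.01$ for a small enough $\delta$. Fix this $\delta$, and then take $c$ small enough for the preceding estimates and for $T\ge1$. The true final states under the two correlations are now within $0.03$.

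If $n\le T\ell/2$, the estimator finishes within $T$ blocks except with probability $O(1/\ell)$. This contradicts its advantage of $0.3$. Hence
$$
n>\frac{T\ell}2\gtrsim\frac{\ell^2}{m\log k}\gtrsim\frac{k^{2-2/\alpha}}{m\,\epsilon^{4/\alpha}\log k}.\qquad∎
$$
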